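\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Local periodicity in problems of variable order]{Asymptotic local
periodicity of minimizers in double-well problems of variable fractional order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the minimizers of scalar double-well problems with a small term
$\eps^2y'^2$ and a memory term built on a Riemann--Liouville integral of
variable order $\beta\in C^2$, $0<\beta<1$. Consider an interval where their
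weak limit stays strictly between the wells and the memory term satisfies one
of two positivity conditions. Near every point $t$ of this interval the
minimizers are asymptotic to a square wave. Its period is an explicit multiple
of $\eps^{1/(1+\beta(t,t))}$ in one case and of $\eps^{1/(1+2\beta(t,t))}$ in
the other.
\end{abstract}

\maketitle

\section{Introduction}

Fractional integrals whose order changes from point to point go back to Samko
and Ross \cite{SR}, and serve as models of media with a changing memory
\cite{Coimbra}. Odzijewicz, Malinowska and Torres \cite{OMT} posed the basic
variational problem for Lagrangians containing such operators together with a
classical derivative, and found its Euler--Lagrange equation (see also
\cite{AP}). Noether's theorem and further optimality conditions followed
\cite{ATT,OMT2}, and fractional problems are known to have solutions under
convexity and coercivity assumptions \cite{BOT}. These results do not tell us
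what a minimizer looks like, or how it reflects the order. The Euler--Lagrange
equation mixes left and right operators, and in the examples of \cite{OMT} the
Lagrangian is built around an extremal known in advance.

We answer both questions, as $\eps\to0$, for the nonconvex functionals
\begin{equation}\label{eq:J}
\mathcal J_\eps[y]=\int_a^b\Bigl(\eps^2y'^2+W(y)
+y\,P\bigl(t,{}_aI_t^{\beta(\cdot,\cdot)}y\bigr)
+G\bigl(t,{}_aI_t^{\beta(\cdot,\cdot)}y\bigr)\Bigr)dt .
\end{equation}
Here $\beta$ is any $C^2$ function of two variables with values in $(0,1)$, $W$
has nondegenerate wells at $\pm1$, and $W$, $P(t,z)$, $G(t,z)$ satisfy the
smoothness and growth conditions of \S\ref{sub:problem}. Let $\bar y$ be a weak
limit of minimizers. Suppose that, on some interval, $|\bar y|$ is bounded by a
constant less than one and that, along $\bar y$, either (A) $P_z>0$, or (B)
$P\equiv0$ and $G_{zz}>0$. We prove that, uniformly on compact parts of this
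interval, the minimizers approach a square wave with mean $\bar y(t)$ and period
\[
L_\eps(t)=c(t)\,\eps^{1/(1+2s(t))},\qquad
s(t)=\begin{cases}\beta(t,t)/2&\text{in case (A)},\\
\beta(t,t)&\text{in case (B)},\end{cases}
\]
where $c(t)$ is explicit. We also obtain the asymptotic length of every interval
between consecutive zeros. Thus a single minimizer oscillates on a continuum of
scales when $\beta(t,t)$ is not constant, and $\beta(t,t)$ can be read off from
the zeros. Nothing is claimed near the endpoints or where $|\bar y|$ reaches one.

The closest earlier results have constant order. For $\beta\equiv1$, $P\equiv0$
and $G=z^2$, M\"uller \cite{Muller} proved that minimizers are periodic (see
also \cite{CO,RW}). Alberti and M\"uller \cite{AM} allowed a coefficient
depending on $t$ and found a local period of order $\eps^{1/3}$, in the sense of
Young measures. Giuliani, Lebowitz and Lieb proved periodicity for integrable
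reflection positive kernels \cite{GLL1,GLL2}. Fractional seminorms were treated,
for sharp interfaces and periodic configurations, by Giuliani and M\"uller
\cite{GM} and by De Luca, Ponsiglione and Spadaro \cite{DPS}, who name diffuse
interfaces as a further problem; see also \cite{DPPS}. As far as we know, our
theorem is new even for constant $\beta\in(0,1)$.

With a variable order, the energy of the oscillations has density of size
$\eps^{2s(t)/(1+2s(t))}$. Its total is therefore governed by the points where
$s$ is smallest, and its leading term says nothing about the other points. Moreover, the kernel
couples regions whose energies differ by powers of $\eps$. We replace energy
asymptotics by a pointwise bound for the nonlocal term in the Euler--Lagrange
equation, and by a classification of the resulting blow-up limits which assumes
neither periodicity nor finite energy.

Definitions and standard facts are collected in \S\ref{sec:prelim}. In
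\S\ref{sec:main} we prove the classification (Theorem~\ref{thm:ground}), the
pointwise bound (Theorem~\ref{thm:bound}) and the description of minimizers
(Theorem~\ref{thm:main}). One example of each case is worked out in
\S\ref{sec:ex}.

\section{Preliminaries}\label{sec:prelim}

Functions on $[a,b]$ are extended by zero to $\R$. The letters $c,C$ denote
positive constants that may change from line to line.

\begin{defn}[Riemann--Liouville integrals of variable order \cite{OMT}]
Let $\beta:[a,b]^2\to(0,1)$ be continuous. Put
$k(t,\tau)=(t-\tau)^{\beta(t,\tau)-1}/\Gamma(\beta(t,\tau))$ for
$a\le\tau<t\le b$, and $k=0$ elsewhere. We write
\[
If(t)={}_aI_t^{\beta(\cdot,\cdot)}f(t)=\int k(t,\tau)f(\tau)\,d\tau,\qquad
I^*f(t)={}_tI_b^{\beta(\cdot,\cdot)}f(t)=\int k(\tau,t)f(\tau)\,d\tau,
\]
and apply these operators to finite measures as well.
\end{defn}

The kernel is weakly singular. Hence $I$ and $I^*$ are bounded on $L_2[a,b]$,
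adjoint to each other (cf.\ \cite[\S3.2]{OMT}), and map weak$^*$ convergent
sequences of $L_\infty[a,b]$ to convergent sequences of $C[a,b]$.

Let $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$ and $0<s<1$. The operator
$(-\Delta)^s$ has multiplier $|\omega|^{2s}$ and acts on bounded functions by
duality with $C_c^\infty(\R)$.

\begin{defn}[Neutral functions]
A bounded, compactly supported function $Z$ with $\int Z=0$ is called neutral.
We put $\|Z\|_{-s}^2=\frac1{2\pi}\int|\omega|^{-2s}|\hat Z|^2d\omega$.
\end{defn}

For uniformly bounded neutral functions supported in a fixed interval,
$|\hat Z(\omega)|\le C|\omega|$ and $\|\hat Z\|_2\le C$. On such a family
$\|Z\|_{-s}$ is thus jointly continuous in $s$ and, for weak$^*$ convergence, in $Z$.

The Riesz kernel is $\mathcal R_s(x)=(|x|^{2s-1}-1)/(2\Gamma(2s)\cos\pi s)$, with
the limiting value $-\pi^{-1}\log|x|$ at $s=\frac12$. If a compactly supported
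measure $\mu$ annihilates affine functions, then $\mathcal R_s*\mu$ is
integrable, with Fourier transform $|\omega|^{-2s}\hat\mu$ and integral zero. Its
$j$th derivative is $O(|x|^{2s-3-j})$ at infinity. Put
\[
[f]_\rho(x)=2f(x)-f(x+\rho)-f(x-\rho),\qquad g^s=[\mathcal R_s]_1,\qquad
\chi^s(x)=\frac1x\int_0^xg^s .
\]
The functions $g^s,\chi^s$ are even and depend continuously on $s$ in $L_1(\R)$.
With $g^s_\rho=\rho^{-1}g^s(\cdot/\rho)$, and likewise for $\chi^s$,
\begin{equation}\label{eq:chi}
\int_{\rho_1}^{\rho_2}g^s_\rho\,\frac{d\rho}\rho=\chi^s_{\rho_1}-\chi^s_{\rho_2},
\qquad
\int\chi^s=\varpi_s:=\int_0^\infty\frac{2-2\cos\rho}{\rho^{1+2s}}\,d\rho .
\end{equation}
The first identity follows by differentiation, and the second from its Fourier
transform. Also $\int_0^\infty[f]_\rho\,\rho^{-1-2s}d\rho=\varpi_s(-\Delta)^sf$
if $f,f',f''$ are bounded and continuous. This is the usual calculus of truncated
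Marchaud derivatives \cite{SKM}.

\begin{defn}[Step functions and square waves]
A step function takes only the values $\pm1$ and has a finite number $\#(Y;B)$
of jumps in each bounded open interval $B$. For $0<\theta<1$, the square wave
$\Pi_\theta$ is the $1$-periodic step function equal to $1$ on $(0,\theta)$ and
to $-1$ on $(\theta,1)$. If $\pi_j$ are its Fourier coefficients, we put
\begin{equation}\label{eq:A}
A(s,\theta)=\sum_{j\ne0}\frac{|\pi_j|^2}{|2\pi j|^{2s}}
=\frac{8}{\pi^2(2\pi)^{2s}}\sum_{j=1}^\infty\frac{\sin^2(\pi j\theta)}{j^{2+2s}} .
\end{equation}
\end{defn}

Note that $A$ is $C^1$ in $\theta$. Finally, let $W\ge0$ be a $C^2$ function
vanishing exactly at $\pm1$, and put
\[
\sigma=2\int_{-1}^1\sqrt W,\qquad
E_\delta(Y;B)=\int_B\bigl(\delta Y'^2+\delta^{-1}W(Y)\bigr)dx .
\]

\begin{thm}[Modica--Mortola; see \cite{Braides}]\label{thm:MM}
Let $B$ be a bounded open interval and $\delta_n\to0$. If $\|Y_n\|_\infty$ and
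$E_{\delta_n}(Y_n;B)$ are bounded then, along a subsequence, $Y_n$ tends in
$L_1(B)$ to a step function $Y$, and the energy densities tend weakly$^*$ to a
finite measure $\mathfrak e$ with mass at least $\sigma$ at each jump of $Y$.
Conversely, a jump of a step function can be replaced by a transition layer with
values in $[-1,1]$, width $o(1)$ and energy $\sigma+o(1)$.
\end{thm}

The energy density is at least $2\sqrt{W(Y_n)}|Y_n'|$. Thus $Y_n$ eventually has
small oscillation on any closed subinterval of small $\mathfrak e$-measure. In
particular, $Y_n(x)\to Y(x)$ if $x$ is not an atom of $\mathfrak e$.

\section{Main results}\label{sec:main}

After formulating the problem in \S\ref{sub:problem}, we show in
\S\ref{sub:freeze} that on small scales the memory term acts as a Riesz energy of
constant order. The ground states of that energy are classified in
\S\ref{sub:ground}. In \S\ref{sub:blow} we study blow-up limits and find the
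scale on which minimizers oscillate. These results are combined in \S\ref{sub:final}.

\subsection{The problem and its relaxation}\label{sub:problem}

We minimize \eqref{eq:J} over $y\in H^1(a,b)$ with $y(a)=y_a$, $y(b)=y_b$. The
following conditions are assumed throughout.
\begin{itemize}
\item[(H1)] $\beta\in C^2([a,b]^2)$ and $0<\beta<1$. We fix $\gamma>0$ with
$2\gamma\le\beta\le1-2\gamma$.
\item[(H2)] $W\in C^2(\R)$ is nonnegative and vanishes exactly at $\pm1$,
$W''(\pm1)>0$, and $W'(v)/v\to\infty$ as $|v|\to\infty$.
\item[(H3)] $P$, $G$ and their first two $z$-derivatives are continuous on
$[a,b]\times\R$; $P_z$ and $G_{zz}$ are bounded; $P$ and $G_z$ are $C^2$ on
$(a,b)\times\R$.
\end{itemize}
With $u=Iy$, the memory term and its first variation, which we call the
potential, are
\[
\N[y]=\int_a^b\bigl(yP(t,u)+G(t,u)\bigr)dt,\qquad
\phi[y]=P(\cdot,u)+I^*\bigl(yP_z(\cdot,u)+G_z(\cdot,u)\bigr).
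\]
We denote by $W^{**}$ the convex envelope of $W$.

\begin{thm}\label{thm:exist}
Minimizers exist for every $\eps>0$. Every minimizer $y_\eps$ is of class $C^2$,
is bounded by a constant independent of $\eps$, and satisfies
\begin{equation}\label{eq:EL}
2\eps^2y_\eps''=W'(y_\eps)+\phi[y_\eps].
\end{equation}
If $y_\eps\to\bar y$ weakly$^*$ along a sequence $\eps\to0$, then $\bar y$
minimizes $\int_a^bW^{**}(y)\,dt+\N[y]$ over $L_\infty[a,b]$, and
$\phi[y_\eps]\to\phi[\bar y]$ uniformly. Moreover, $\phi[\bar y]=0$ on every open
interval on which $\esssup|\bar y|<1$.
\end{thm}

\begin{proof}
We have $|\N[y]|\le C(1+\|y\|_2^2)$ and $W(v)/v^2\to\infty$, and $\N$ is
sequentially weak$^*$ continuous on $L_\infty$. The direct method gives a
minimizer. It satisfies \eqref{eq:EL}, which is the Euler--Lagrange equation of
\cite{OMT}, first weakly and then classically, since the right-hand side is
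continuous. At an interior maximum of $|y_\eps|$ we get
$W'(y_\eps)\operatorname{sgn}y_\eps\le\|\phi[y_\eps]\|_\infty\le C(1+|y_\eps|)$,
so (H2) gives the bound.

By the relaxation theorem \cite{Braides}, each $v\in L_\infty$ is a weak$^*$ limit
of admissible $v_j$ with $\int W(v_j)\to\int W^{**}(v)$. The inequalities
\[
\int W^{**}(\bar y)+\N[\bar y]\le\liminf\mathcal J_\eps[y_\eps]\le\int W(v_j)+\N[v_j]
\]
show that $\bar y$ is a minimizer. The convergence of the potentials follows from
the mapping properties of $I$ and $I^*$. The last assertion is the first variation
of the relaxed functional, because $W^{**}=0$ on $[-1,1]$.
\end{proof}

We treat two cases together, the second only when $P\equiv0$:
\begin{align*}
&\text{(A)}& s(t)&=\tfrac12\beta(t,t),&\kappa[y](t)&=\cos(\pi s(t))\,P_z(t,Iy(t));\\
&\text{(B)}& s(t)&=\beta(t,t),&\kappa[y](t)&=\tfrac12G_{zz}(t,Iy(t)).
\end{align*}
From now on $\eps\to0$ along a sequence for which $y_\eps\to\bar y$ weakly$^*$.

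\begin{defn}[Mixing interval]
An open interval $\Omega\subset(a,b)$ is a mixing interval, in case (A) or in
case (B), if $\esssup_\Omega|\bar y|<1$ and $\kappa[\bar y]>0$ on $\Omega$.
\end{defn}

\subsection{Freezing the order}\label{sub:freeze}

\begin{thm}\label{thm:freeze}
Let $K\subset(a,b)$ be compact and $C_0>0$. In either case there is $\rho_0>0$
such that the following hold uniformly for $t_0\in K$ and $\|y\|_\infty\le C_0$,
with $s=s(t_0)$, $\kappa=\kappa[y](t_0)$ and $\phi=\phi[y]$. For $0<\rho\le\rho_0$,
\begin{equation}\label{eq:second}
[\phi]_\rho(t_0)=2\kappa\rho^{2s}(g^s_\rho*y)(t_0)+O(\rho^{2s+\gamma}).
\end{equation}
If $Z$ is neutral, $|Z|\le C_0$, $\operatorname{supp}Z\subset[-C_0,C_0]$ and
$\zeta(t)=Z((t-t_0)/r)$, then, as $r\to0$ and uniformly in $Z$,
\begin{equation}\label{eq:expand}
\N[y+\zeta]-\N[y]=\int\phi\zeta+r^{1+2s}\bigl(\kappa\|Z\|_{-s}^2+o(1)\bigr).
\end{equation}
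\end{thm}

\begin{proof}
Let $\beta_0=\beta(t_0,t_0)$, $k_0(x)=x_+^{\beta_0-1}/\Gamma(\beta_0)$ and
$I_0f=k_0*f$. The operator $I_0$ and its adjoint $I_0^*$ have multipliers
$(\pm i\omega)^{-\beta_0}$. Put $e(t,\tau)=k(t,\tau)-k_0(t-\tau)$. For small
$\rho_0$, if $a\le\tau<t\le b$ and one of $t,\tau$ is within $\rho_0$ of $t_0$, then
\begin{equation}\label{eq:kernel}
|\partial_t^je|+|\partial_\tau^je|\le
C\bigl(|t-t_0|+|\tau-t_0|\bigr)(t-\tau)^{\beta_0-\gamma-1-j},\qquad j=0,1,2 .
\end{equation}
This is trivial if $t-\tau\ge\rho_0$. Otherwise
$|\beta(t,\tau)-\beta_0|\le\gamma/2$. In the term where $\beta$ is not
differentiated we use the mean value theorem in the order. Every other term gains
a factor $t-\tau\le|t-t_0|+|\tau-t_0|$. The logarithms are absorbed by
$(t-\tau)^{-\gamma/2}$.

Let $\mu$ be a measure on $[t_0-\rho,t_0+\rho]$, of total variation at most $C$,
that annihilates polynomials of degree less than $j\in\{1,2\}$. For
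$|t-t_0|\ge2\rho$, Taylor's formula gives
\[
|I_0\mu(t)|\le C\rho^j|t-t_0|^{\beta_0-1-j},\qquad
|I\mu(t)-I_0\mu(t)|\le C\rho^j|t-t_0|^{\beta_0-\gamma-j},
\]
the second for $t\in[a,b]$. The integrals of the two left-hand sides over
$|t-t_0|\le2\rho$ are $O(\rho^{\beta_0})$ and $O(\rho^{1+\beta_0-\gamma})$. Hence
\begin{equation}\label{eq:L1}
\|I\mu-I_0\mu\|_{L_1(\R)}\le
\begin{cases}C\rho,&j=1,\\ C\rho^{1+\beta_0-\gamma}\le C\rho^{2\beta_0+\gamma},&j=2.\end{cases}
\end{equation}
The same estimates hold for $I^*$ and $I_0^*$. Taking for $\mu$ the difference of
the unit masses at $t$ and $t_0$, we obtain for $u=Iy$ and $|t-t_0|\le\rho_0$
\begin{equation}\label{eq:u}
u(t)-u(t_0)=I_0y(t)-I_0y(t_0)+O(|t-t_0|)=O(|t-t_0|^{\beta_0}).
\end{equation}

Now define $\mu$ by $\int f\,d\mu=[f]_\rho(t_0)$. Then $\int I_0\mu=0$ and
$\int|I_0\mu|\,|t-t_0|^\alpha dt\le C\rho^{\beta_0+\alpha}$ for $0\le\alpha\le1$.
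For $v=yP_z(\cdot,u)+G_z(\cdot,u)$, estimate \eqref{eq:L1} gives
\[
[I^*v]_\rho(t_0)=\int v\,I_0\mu+O(\rho^{2\beta_0+\gamma}).
\]
In case (A) put $c_P=P_z(t_0,u(t_0))$. By \eqref{eq:u},
$v=\mathrm{const}+c_Py+O(|t-t_0|^\gamma)$ near $t_0$, hence on $\R$, and
$P(t,u)=\mathrm{const}+c_PI_0y+O(|t-t_0|^{\beta_0+\gamma})$ near $t_0$. So
\[
[\phi]_\rho(t_0)=c_P\int y\,(I_0+I_0^*)\mu+O(\rho^{\beta_0+\gamma}).
\]
In case (B) put $c_G=G_{zz}(t_0,u(t_0))$. In the same way,
$v=\mathrm{const}+c_GI_0y+O(|t-t_0|^{\beta_0+\gamma})$ on $\R$, and
\[
[\phi]_\rho(t_0)=c_G\int y\,I_0^*I_0\mu+O(\rho^{2\beta_0+\gamma}).
\]
The multipliers of $I_0+I_0^*$ and $I_0^*I_0$ are
$2\cos(\pi\beta_0/2)|\omega|^{-\beta_0}$ and $|\omega|^{-2\beta_0}$, and
$\mathcal R_s*\mu=\rho^{2s}g^s_\rho(\cdot-t_0)$. This proves \eqref{eq:second}.

By \eqref{eq:kernel} and \eqref{eq:L1}, $I\zeta-I_0\zeta$ is $O(r)$ in
$L_\infty(\R)$ and $O(r^2)$ in $L_1(\R)$. Its squared $L_2$ norm is thus
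$o(r^{1+2\beta_0})$. Also
$|I_0\zeta(t)|\le Cr^{\beta_0}(1+|t-t_0|/r)^{\beta_0-2}$, so
$r^{-1-2\beta_0}(I_0\zeta)^2$ has bounded integral and concentrates at $t_0$. By
Taylor's formula, $\N[y+\zeta]-\N[y]-\int\phi\zeta$ equals
\[
\int\zeta\bigl(P(t,u+I\zeta)-P(t,u)\bigr)+O(\|I\zeta\|_2^2)
=c_P\int\zeta\,I_0\zeta+o(r^{1+\beta_0})
\]
in case (A), and $\frac12c_G\int(I_0\zeta)^2+o(r^{1+2\beta_0})$ in case (B).
Plancherel's theorem gives \eqref{eq:expand}.
\end{proof}

Integrating \eqref{eq:second} with the help of \eqref{eq:chi}, we get for $t\in K$
and $\rho_1<\rho_2\le\rho_0$
\begin{equation}\label{eq:trunc}
\int_{\rho_1}^{\rho_2}\frac{[\phi]_\rho(t)}{\rho^{1+2s(t)}}\,d\rho
=2\kappa[y](t)\Bigl(\bigl(\chi^{s(t)}_{\rho_1}-\chi^{s(t)}_{\rho_2}\bigr)*y\Bigr)(t)
+O(\rho_2^\gamma).
\end{equation}

\begin{cor}\label{cor:cont}
On a mixing interval, $\bar y$ agrees a.e.\ with a continuous function.
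\end{cor}

\begin{proof}
There $\phi[\bar y]=0$. By \eqref{eq:trunc}, the continuous functions
$t\mapsto(\chi^{s(t)}_\rho*\bar y)(t)$ converge locally uniformly as $\rho\to0$.
At Lebesgue points their limit is $\varpi_{s(t)}\bar y(t)$.
\end{proof}

\subsection{Ground states on the real line}\label{sub:ground}

In this subsection $s\in(0,1)$, $\kappa>0$ and $m=2\theta-1\in(-1,1)$ are constants.

\begin{defn}[Ground state]
A step function $Y$ on $\R$ is a ground state if there is a bounded continuous
$V$ such that
\begin{itemize}
\item[(G1)] $(-\Delta)^sV=Y-m$;
\item[(G2)] $V=0$ at every jump of $Y$;
\item[(G3)] if $S$ is a step function and $Z=S-Y$ is neutral, with support in a
bounded open interval $B$, then
$\sigma\bigl(\#(S;B)-\#(Y;B)\bigr)+\kappa\bigl(2\int VZ+\|Z\|_{-s}^2\bigr)\ge0$.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:ground}
Every ground state is a translate of $\Pi_\theta(\cdot/L_*)$, where
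$L_*^{1+2s}=\sigma/(s\kappa A(s,\theta))$.
\end{thm}

Following \cite{GLL2}, we write the interaction as a superposition of exponential
kernels and use convexity in the lengths of the intervals, an idea that goes back
to \cite{CO,Muller}. The additional work is to cut $Y$ at two points across which
the long-range interaction is negligible.

\begin{proof}
\emph{Step 1: two identities.} If $\mu$ is a finite measure, $g\in L_1(\R)$ and
$\hat\mu=|\omega|^{2s}\hat g$, then
\begin{equation}\label{eq:transfer}
\int V\,d\mu=\int(Y-m)g .
\end{equation}
Indeed, $\mu*\psi=g*(-\Delta)^s\psi$ for $\psi\in C_c^\infty$. So (G1) and Fubini's
theorem give the identity for $\mu*\psi$ and $g*\psi$, and we let $\psi$ run
through an approximate identity.

Let $U_\lambda(x)=e^{-\lambda|x|}/(2\lambda)$ and
$d\Lambda=\frac2\pi\sin(\pi s)\lambda^{1-2s}d\lambda$. Then
$\hat U_\lambda=(\lambda^2+\omega^2)^{-1}$ and
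$\int_0^\infty\hat U_\lambda\,d\Lambda=|\omega|^{-2s}$. For neutral $Z$ we claim that
\begin{equation}\label{eq:yukawa}
2\int VZ+\|Z\|^2_{-s}=\lim_{h\to0}\int_h^\infty\Xi\,d\Lambda,\qquad
\Xi(\lambda)=\int Z\;U_\lambda*(2Y+Z).
\end{equation}
For the quadratic term this is Plancherel's theorem. For the linear one, take
$g=\int_h^\infty U_\lambda*Z\,d\Lambda\in L_1$. Then $\int g=0$ and
$|\omega|^{2s}\hat g=(1-\hat\varphi(\omega/h))\hat Z$, where
$\hat\varphi(\omega)=\int_0^{1/|\omega|}(1+\lambda^2)^{-1}d\Lambda$. Both
$\hat\varphi-e^{-\omega^2}$ and its image under $\omega\,d/d\omega$ are
$O(\min\{|\omega|^{2s},|\omega|^{2s-2}\})$. A dyadic partition and the inequality
$\|f\|_1^2\le C\|\hat f\|_2\|\hat f'\|_2$ show that $\varphi\in L_1$. Since
$\int Z=0$, we have $h\varphi(h\,\cdot)*Z\to0$ in $L_1$. Now \eqref{eq:transfer}
gives the claim.

\emph{Step 2: bounds for the lengths.} Let $Y$ be constant on an interval of
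length $\ell$. Testing (G1) with a nonnegative function scaled to this interval
gives $(1-|m|)\ell\le C\ell^{1-2s}$, so $\ell\le C$. Hence the jumps form a
sequence $(x_i)_{i\in\mathbb Z}$, with $Y=(-1)^i$ on $(x_i,x_{i+1})$ and
$\ell_i=x_{i+1}-x_i\le C$. Interchanging the $i$th and $(i+1)$st intervals removes
two jumps. The corresponding $Z$ is neutral, is supported in an interval of
bounded length, and is nonzero on a set of measure at most $2\ell_i$. So (G3) gives
$2\sigma\le C\ell_i$, and $c\le\ell_i\le C$.

\emph{Step 3: the competitor.} Put $d_i=|\ell_i-\theta L_*|$ for even $i$ and
$d_i=|\ell_i-(1-\theta)L_*|$ for odd $i$. For a large integer $N$ let
\[
D_N=\sup_i\sum_{j=i}^{i+N-1}d_j^2,\qquad \|d\|_N=(D_N/N)^{1/2},\qquad
\eta=\|d\|_N+1/N .
\]
The numbers $D_N$ are finite and nondecreasing, so it suffices to prove
$D_N\to0$. Constants below do not depend on $N$.

Let $\M d_i=\sup_{l\ge0}(2l+1)^{-1}\sum_{|j-i|\le l}d_j$. The averages with
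$l\ge N$ are at most $C\|d\|_N$. Applying the $\ell^2$ maximal theorem to the
others, we get $\|\M d\|_N\le C\|d\|_N$. Using this twice, we see that each block of
$N$ consecutive indices contains an even $i$ with $\M\M d_i\le C\eta$. Take a block
with $\sum d_j^2\ge D_N/2$, and such indices $i_1<i_2$ in the two adjacent blocks. Put
\[
p=x_{i_1},\quad q=x_{i_2},\quad B=(p,q),\quad R=q-p,\quad n=(i_2-i_1)/2 .
\]
Then $cN\le R\le CN$. Let $\tilde n$ be an integer nearest to $R/L_*$, let
$\tilde L=R/\tilde n$, and let $\tilde m=2\tilde\theta-1$ be the mean of $Y$ on $B$.
Since $\sum_{i_1\le i<i_2}d_i\le3N\eta$,
\begin{equation}\label{eq:close}
|\tilde L-L_*|\le C/N,\qquad|\tilde m-m|\le C\eta,\qquad|\tilde n-n|\le C\eta N .
\end{equation}
Define
\[
\tilde Y=\Pi_{\tilde\theta}((\cdot-p)/\tilde L),\qquad X=Y-\tilde Y,\qquad
Z=-X\mathbf 1_B .
\]
Then $Z$ is neutral, and $Y+Z$ is a step function with $2(\tilde n-n)$ more jumps
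than $Y$. The lengths $\tilde\ell_+=\tilde\theta\tilde L$ and
$\tilde\ell_-=(1-\tilde\theta)\tilde L$ lie in $[c,C]$. So $X$ vanishes within a
fixed distance $c_0$ of $p$ and of $q$. Put $\tilde d_i=|\ell_i-\tilde\ell_\pm|$,
with the sign $(-1)^i$. As $\tilde d_i\le d_i+C\eta$, we have
$\M\M\tilde d\le C\eta$ at $i_1$ and $i_2$.

\emph{Step 4: one exponential kernel.} Fix $\lambda$ and put
$\tilde\Xi=\int Z\;U_\lambda*(Z-2\tilde Y)$. Since $X+Z=X\mathbf 1_{\R\setminus B}$,
\begin{equation}\label{eq:cross}
\Xi+\tilde\Xi=\lambda^{-1}(X_pZ_p+X_qZ_q),
\end{equation}
where $Z_o=\int_Be^{-\lambda|x-o|}Z\,dx$ for $o\in\{p,q\}$, and
\[
X_p=\int_{-\infty}^pe^{-\lambda(p-x)}X\,dx,\qquad
X_q=\int_q^\infty e^{-\lambda(x-q)}X\,dx .
\]
By symmetry, $\tilde\psi=U_\lambda*\tilde Y$ has the same value $c_\lambda$ at all
jumps of $\tilde Y$. Let $\psi$ equal $c_\lambda$ at all $x_i\in[p,q]$ and solve
$\lambda^2\psi-\psi''=Y$ between them. Put $w=\psi-\tilde\psi\in H^1_0(B)$ and
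$Q(f)=\int_B(f'^2+\lambda^2f^2)$. We have
\[
\int Z\,U_\lambda*Z\ge-2\int Zw-Q(w),\qquad
Q(\psi)=Q(\tilde\psi)+2\int_B\tilde Yw+Q(w).
\]
Therefore
\[
\tilde\Xi\ge\Bigl(2\int_BY\psi-Q(\psi)\Bigr)
-\Bigl(2\int_B\tilde Y\tilde\psi-Q(\tilde\psi)\Bigr).
\]
An interval of sign $\pm$ and length $\ell$ contributes to either bracket the amount
\[
e_\pm(\ell)=\lambda^{-2}\ell-2\lambda(\lambda^{-2}\mp c_\lambda)^2\tanh(\lambda\ell/2).
\]
These functions are convex. For $1\le\lambda\le2$ we have
$\lambda^{-2}\mp c_\lambda=U_\lambda*(1\mp\tilde Y)(p)\ge c$, so $e_\pm''\ge c$ on
the range of the lengths. The intervals of each sign have the same total length
in $B$ for $Y$ and $\tilde Y$. Expanding at $\tilde\ell_\pm$, we obtain
\begin{equation}\label{eq:convex}
\tilde\Xi\ge(\tilde n-n)\Theta(\lambda)
+c\,\mathbf 1_{[1,2]}(\lambda)\sum_{i_1\le i<i_2}\tilde d_i^2,\qquad
\Theta=\sum_\pm\bigl(\tilde\ell_\pm e_\pm'(\tilde\ell_\pm)-e_\pm(\tilde\ell_\pm)\bigr).
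\end{equation}
To identify $\Theta$, keep $c_\lambda$ fixed and use the analogous test function
$\psi$ for $\Pi_{\tilde\theta}(\cdot/L)$. The variational principle on a circle of
length $L$ gives
\[
\frac{e_+(\tilde\theta L)+e_-((1-\tilde\theta)L)}{L}\le
\mathcal E_\lambda(L):=\sum_{j\in\mathbb Z}\frac{|\pi_j|^2}{\lambda^2+(2\pi j/L)^2},
\]
where $\pi_j$ belong to $\Pi_{\tilde\theta}$, with equality at $L=\tilde L$. So the
derivatives agree there, and $\Theta=\tilde L^2\mathcal E_\lambda'(\tilde L)\ge0$.
Integrating term by term,
\begin{equation}\label{eq:Theta}
\int_0^\infty\Theta\,d\Lambda=2sA(s,\tilde\theta)\tilde L^{1+2s}.
\end{equation}

\emph{Step 5: averages of $X$.} Let $F=X-(m-\tilde m)$. By a bump of scale
$\rho\ge c_0/4$ we mean a function $f(x)=f_1((x-o)/\rho)$ with $o\in\{p,q\}$,
$f_1\in C_c^\infty(-2,2)$ and $\|f_1\|_{C^3}\le1$. We claim that
\begin{equation}\label{eq:bump}
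\Bigl|\int fF\Bigr|\le C\eta\rho^{1-2s}.
\end{equation}
Shift the origin and the indices so that $o=x_0=0$. Let $\tilde x_i$ be the jumps
of $\tilde Y$, with $\tilde x_0=0$. Let $T$ be the piecewise affine map with
$T\tilde x_i=x_i$. Then $c\le T'\le C$, $|Tx-x|\le C|x|\M\tilde d_0$, and
$|T'-1|\le C\tilde d_i$ on $(\tilde x_i,\tilde x_{i+1})$. Fourier series give a
continuous periodic solution of $(-\Delta)^s\tilde V=\tilde Y-\tilde m$. By symmetry
we can normalize it to vanish at all jumps. We first show that
\begin{equation}\label{eq:VV}
|V(Tx)-\tilde V(x)|\le C\M\tilde d_i\qquad(\tilde x_i\le x\le\tilde x_{i+1}).
\end{equation}
Write $x=(1-\alpha)\tilde x_i+\alpha\tilde x_{i+1}$ and
$g(z)=\mathcal R_s(z-\alpha)-(1-\alpha)\mathcal R_s(z)-\alpha\mathcal R_s(z-1)$.
By (G2), \eqref{eq:transfer} and $\int g=0$,
\[
V(Tx)=\ell_i^{2s}\sum_{j\in\mathbb Z}(-1)^{i+j}\int_{z_j}^{z_{j+1}}g,\qquad
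z_j=\frac{x_{i+j}-x_i}{\ell_i}.
\]
The same formula, with tildes, holds for $\tilde V(x)$. We have $z_j=\tilde z_j=j$
for $j=0,1$. For other $j$, the points $z_j,\tilde z_j$ lie on the same side of
$[0,1]$, at a distance at least $c|j|$ from it. Moreover,
\[
|z_j-\tilde z_j|\le C|j|\M\tilde d_i,\qquad
|(z_{j+1}-z_j)-(\tilde z_{j+1}-\tilde z_j)|\le C(\tilde d_i+\tilde d_{i+j}).
\]
By the decay of $g$ and $g'$, the $j$th integrals differ by at most
$C(1+|j|)^{2s-3}(\M\tilde d_i+\tilde d_{i+j})$. The sum of these bounds is at most
$C\M\tilde d_i$. The factors in front of the two series differ by $O(\tilde d_i)$.
This proves \eqref{eq:VV}.

The function $\Psi=(-\Delta)^sf$ satisfies
$|\Psi(x)|+|x\Psi'(x)|\le C\rho^{-2s}(1+|x|/\rho)^{-1-2s}$, and
\[
\int fF=\int\Psi(V-\tilde V)
=\int\bigl(\Psi(Tx)T'(x)V(Tx)-\Psi(x)\tilde V(x)\bigr)dx .
\]
On $(\tilde x_i,\tilde x_{i+1})$ the last integrand is bounded by
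$C\rho^{-2s}(1+|x|/\rho)^{-1-2s}(\M\tilde d_0+\M\tilde d_i)$. Its integral is thus
$O(\rho^{1-2s}\M\M\tilde d_0)$, which proves \eqref{eq:bump}.

\emph{Step 6: the interaction across $p$ and $q$.} Fix $\nu$ with
$\max\{0,1-2s\}<\nu<1-s$. Take a smooth dyadic partition of unity on each of
$(-\infty,p)$, $B$ and $(q,\infty)$. It consists of pieces supported within $c_0$
of $\{p,q\}$, where $X=0$ and $|F|\le C\eta$, and of bounded multiples of bumps.
There are boundedly many bumps for each dyadic scale $\rho$, each supported at a
distance comparable to $\rho$ from $\{p,q\}$, and $\rho\le CR$ in $B$. Since
$\int_BF=(\tilde m-m)R$, summing \eqref{eq:bump} over the partition of $B$ improves
\eqref{eq:close} to
\begin{equation}\label{eq:mean}
|\tilde m-m|\le C\eta R^{\nu-1}.
\end{equation}
Hence $|\int fX|\le C\eta(\rho^\nu+\rho R^{\nu-1})$ for every bump. Multiplication by
$e^{-\lambda|x-o|}$ turns a bump of our partitions into $Ce^{-c\lambda\rho}$ times a
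bump. Summing over $\rho$, we find
\begin{align*}
|X_o|+|Z_o|&\le C\eta\lambda^{-\nu}e^{-c\lambda}&&(\lambda\ge1/R),\\
|X_o-(m-\tilde m)/\lambda|&\le C\eta\lambda^{-\nu}&&(\lambda\le1/R).
\end{align*}
Because $Z$ is neutral, we may compute $Z_o$ with the weight
$e^{-\lambda|x-o|}-1$, and $Z_p+Z_q$ with the weight
$-(1-e^{-\lambda(x-p)})(1-e^{-\lambda(q-x)})$. For $\lambda\le1/R$ this gives
\[
|Z_o|\le C\eta\lambda R^{1+\nu},\qquad|Z_p+Z_q|\le C\eta\lambda^2R^{2+\nu},
\]
and so $|X_pZ_p+X_qZ_q|\le C\eta^2\lambda^{1-\nu}R^{1+\nu}$ in this range. Since
$2s+\nu<2$ and $2s+2\nu>1$, we conclude from \eqref{eq:cross} that
\begin{equation}\label{eq:small}
\int_0^\infty|\Xi+\tilde\Xi|\,d\Lambda\le C\eta^2N^{2s+2\nu-1}.
\end{equation}

\emph{Step 7: conclusion.} Insert \eqref{eq:yukawa}, \eqref{eq:convex},
\eqref{eq:Theta} and \eqref{eq:small} in (G3):
\[
c\sum_{i_1\le i<i_2}\tilde d_i^2\le
2(\tilde n-n)\bigl(\sigma-s\kappa A(s,\tilde\theta)\tilde L^{1+2s}\bigr)
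+C\eta^2N^{2s+2\nu-1}.
\]
Put $\varrho=1/N+\eta N^{\nu-1}$. By the definition of $L_*$, \eqref{eq:close} and
\eqref{eq:mean}, the first term on the right is at most $C\eta N\varrho$. Also
$d_i\le\tilde d_i+C\varrho$. Thus
\[
D_N\le C\bigl(\eta+N^{-1}\bigr)+C\eta^2\bigl(N^\nu+N^{2s+2\nu-1}\bigr).
\]
Both exponents in the last bracket are less than one, while
$\eta^2\le2(D_N+1)/N$. Hence $D_N\le o(1)(D_N+1)$, and $D_N\to0$.
\end{proof}

\subsection{Blow-up limits and the size of the potential}\label{sub:blow}

Let $\Omega$ be a mixing interval. Take $\eps_n\to0$ in our sequence, points
$t_n\to t_*\in\Omega$ and scales $r_n\to0$. Write $\phi_n=\phi[y_{\eps_n}]$ and
\[
M_n=r_n^{2s(t_n)},\qquad\delta_n=\eps_n/r_n,\qquad\vartheta_n=\delta_n/M_n .
\]

\begin{defn}[Blow-up sequence]
These data form a blow-up sequence if $\vartheta_n\to\vartheta\in\{0,1\}$ and, for
some $c,C>0$ and all large $n$,
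\begin{equation}\label{eq:growth}
|\phi_n(t_n+\rho)|\le C(M_n+\rho^2)\qquad(|\rho|\le c).
\end{equation}
We then put $Y_n(x)=y_{\eps_n}(t_n+r_nx)$ and $\Phi_n(x)=\phi_n(t_n+r_nx)/M_n$.
\end{defn}

Below $s=s(t_*)$, $\kappa=\kappa[\bar y](t_*)$ and $m=\bar y(t_*)$. Since $s(\cdot)$
is Lipschitz, $r_n^{2s(t_n+r_nx)}/M_n\to1$ locally uniformly in $x$. By
\eqref{eq:second} and \eqref{eq:growth}, on each bounded set we eventually have
$|\Phi_n|\le C$ and $|[\Phi_n]_\rho|\le C\rho^\gamma$ for $\rho\le1$, with $C$
independent of the set. Iterating
$2(f(x+\rho)-f(x))=f(x+2\rho)-f(x)+[f]_\rho(x+\rho)$ gives a $C^\gamma$ bound of the
same kind. After passing to a subsequence, $\Phi_n\to\Phi$ locally uniformly, with
$\Phi$ bounded and uniformly continuous, and $Y_n\to Y$ weakly$^*$ in $L_\infty(\R)$.

\begin{lem}\label{lem:eq}
We have $(-\Delta)^s\Phi=2\kappa(Y-m)$. In particular, the mean of $Y$ on $(-R,R)$
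tends to $m$ as $R\to\infty$.
\end{lem}

\begin{proof}
Fix $x$, $0<h<R$ and a small $\rho_2$. Use \eqref{eq:trunc} at $t=t_n+r_nx$ with
$\rho_1=hr_n$, and estimate the part $\rho>Rr_n$ of the integral by
\eqref{eq:growth}. In the limit,
\[
\int_h^R\frac{[\Phi]_\rho(x)}{\rho^{1+2s}}\,d\rho
=2\kappa\bigl(\chi^s_h*Y(x)-\chi^s_{\rho_2}*\bar y(t_*)\bigr)
+O\bigl(R^{-2s}+\rho_2^{2-2s}+\rho_2^\gamma\bigr).
\]
Let $R\to\infty$ and $\rho_2\to0$, using Corollary~\ref{cor:cont}. Then let $h\to0$
in the sense of distributions and divide by $\varpi_s$. The equation gives
$R^{-1}\int f(x/R)(Y-m)\,dx=O(R^{-2s})$ for $f\in C_c^\infty$. Approximating
$\mathbf 1_{(-1,1)}$ in $L_1$ by such $f$ proves the last assertion.
\end{proof}

\begin{lem}\label{lem:zero}
If the mean of $Y$ on a compact interval $B_0$ lies in $(-1,1)$, then $\Phi$ has a
zero in $B_0$.
\end{lem}

\begin{proof}
We omit the index of $\delta_n$ and $M_n$. Put $\ell=\delta M^{-\gamma}$, so that
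$\ell\le CM^{1-\gamma}\to0$ and $\ell/\delta\to\infty$. By averaging and continuity,
for large $n$ there is an interval $B\subset B_0$ of length $\ell$ on which the mean
of $Y_n$ lies in $[-1+c,1-c]$. Replace $Y_n$ on $B$ by a function with the same
boundary values and mean, equal to $\pm1$ except on three affine pieces of length
$\delta$. Its energy $E_\delta$ is bounded. By \eqref{eq:expand} at scale $r_n\ell$,
the change of $\N$ is $O(r_n\ell M)=o(\eps_n)$. The first two terms of
\eqref{eq:J} rescale to $\eps_nE_\delta$, so minimality gives $E_\delta(Y_n;B)\le C$.

Rescale $B$ to unit length and apply Theorem~\ref{thm:MM}. The limit takes both
values $\pm1$. By the observation after that theorem, along a subsequence there are
intervals $B_\pm\subset B$ of length $c\ell$ on which $Y_n$ stays in a neighbourhood
of $\pm1$ where $W''\ge c$. Equation \eqref{eq:EL} reads
\begin{equation}\label{eq:ELr}
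2\delta^2Y_n''=W'(Y_n)+M\Phi_n .
\end{equation}
Comparison with a hyperbolic cosine gives
$|Y_n\mp1|\le C(M+e^{-c\ell/\delta})\le CM$ on the middle half of $B_\pm$. There
$\delta^2|Y_n''|\le CM$, so $\delta|Y_n'|\le CM$ at the midpoints $x_\pm$. Hence
$\delta^2Y_n'^2-W(Y_n)$ is $O(M^2)$ at $x_\pm$. Its derivative is $M\Phi_nY_n'$, and
therefore
\[
\int_{x_-}^{x_+}\Phi_nY_n'\,dx=O(M).
\]
The oscillation of $\Phi_n$ on $B$ is at most $C\ell^\gamma\le CM^{\gamma(1-\gamma)}$,
while $\int_B|Y_n'|\le C(\ell/\delta)^{1/2}=CM^{-\gamma/2}$. Their product tends to
zero because $\gamma\le\frac14$. As $Y_n(x_+)-Y_n(x_-)\to2$, we get $\Phi_n(x_+)\to0$.
\end{proof}

\begin{thm}\label{thm:blow}
If $\vartheta=0$, then $\Phi\equiv0$. If $\vartheta=1$, then $Y$ is a ground state
and, along a subsequence, $Y_n\to Y$ in $L_{1,\mathrm{loc}}(\R)$ and the energy
densities tend to the sum of the masses $\sigma$ at the jumps of $Y$.
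\end{thm}

\begin{proof}
Let $B=(-R,R)$ be so large that the mean of $Y$ on $B$ lies in $(-1,1)$. Let $S$ be
a step function with the same mean on $B$; it has at least one jump there. Replace its
jumps by the layers of Theorem~\ref{thm:MM}, join it to $Y_n(\pm R)$ by affine pieces
of length $\delta_n$, and shift one layer by $o(1)$ to match the mean of $Y_n$. The
resulting competitors are uniformly bounded and tend to $S$ in $L_1(B)$. Minimality
and \eqref{eq:expand}, divided by $r_nM_n$, give
\begin{equation}\label{eq:compare}
\limsup\vartheta_nE_{\delta_n}(Y_n;B)\le
\vartheta\bigl(\sigma\#(S;B)+C\bigr)+\int\Phi Z+\kappa\|Z\|_{-s}^2,
\end{equation}
where $Z=(S-Y)\mathbf 1_B$. The constant $C$ comes from the affine pieces and can be
omitted if $Y_n-S\to0$ at $\pm R$. In particular $\int_BW(Y_n)=O(M_n)$, so $|Y|\le1$.

Let $\vartheta=1$. Theorem~\ref{thm:MM} applies on every bounded interval. Choose $R$
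so that $\pm R$ are not atoms of $\mathfrak e$. With $S=Y$, \eqref{eq:compare} gives
$\mathfrak e(B)\le\sigma\#(Y;B)$, which identifies $\mathfrak e$. With general $S$ it
gives (G3) for $V=\Phi/(2\kappa)$. Condition (G1) is Lemma~\ref{lem:eq}, and (G2)
follows from Lemma~\ref{lem:zero} on small intervals centred at a jump.

Let $\vartheta=0$. A function on $B$ with values in $[-1,1]$ is a weak$^*$ limit of
step functions with the same mean. So $\int\Phi Z+\kappa\|Z\|_{-s}^2\ge0$ for all
neutral $Z$ with $|Y+Z|\le1$. Replacing $Z$ by $hZ$ and letting $h\to0$ gives
$\int\Phi Z\ge0$. Hence the essential supremum of $\Phi$ on $\{Y>-1\}$ does not exceed
its essential infimum on $\{Y<1\}$. Both sets have positive measure. Let $\Phi_0$ be a
number between these two values. Then $Y=-1$ a.e.\ on $\{\Phi>\Phi_0\}$, and $Y=1$
a.e.\ on $\{\Phi<\Phi_0\}$.

Suppose that $\sup\Phi>\Phi_0$, and let $\Psi$ be a sufficiently fine mollification of
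$\Phi$. By uniform continuity and Lemma~\ref{lem:eq}, $(-\Delta)^s\Psi=-2\kappa(1+m)<0$
wherever $\Psi$ is close to its supremum. Translates of $\Psi$ along a maximizing
sequence have a subsequence converging boundedly and in $C^2_{\mathrm{loc}}$. The limit
has a global maximum at $0$, so its fractional Laplacian is nonnegative there, a
contradiction. The same argument excludes $\inf\Phi<\Phi_0$. Thus $\Phi$ is constant,
$Y\equiv m$, and the constant is zero by Lemma~\ref{lem:zero}.
\end{proof}

The next proof selects a point by means of a parabola, as in the nondegeneracy
argument for the obstacle problem \cite{Caffarelli}.

\begin{thm}\label{thm:bound}
Let $K$ be a compact subset of a mixing interval $\Omega$. There is $C$, independent
of $\eps$, such that
\[
|\phi[y_\eps](t)|\le CH_\eps(t)\quad(t\in K),\qquad
H_\eps(t):=\eps^{2s(t)/(1+2s(t))}.
\]
\end{thm}

\begin{proof}
Otherwise $|\phi_n(t_n')|/H_n(t_n')\to\infty$ for some $\eps_n\to0$ and $t_n'\in K$,
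where $H_n=H_{\eps_n}$. By (H1), $\|H_n\|_{C^2}\to0$. Choose $C_n\to\infty$ with
$C_n\|H_n\|_{C^2}\le1$ and $|\phi_n(t_n')|\ge C_nH_n(t_n')$. Let $t_n$ maximize
\[
|\phi_n(t)|-C_nH_n(t)-(t-t_n')^2
\]
over a fixed compact neighbourhood of $K$ in $\Omega$, and put $M_n=|\phi_n(t_n)|$. The
maximum is nonnegative, and $M_n\to0$ by Theorem~\ref{thm:exist}. Hence
$M_n\ge C_nH_n(t_n)$ and $t_n-t_n'\to0$. For $|\rho|\le c$, maximality gives
\[
|\phi_n(t_n+\rho)|+|\phi_n(t_n-\rho)|\le2M_n+3\rho^2 .
\]
Define $r_n$ by $r_n^{2s(t_n)}=M_n$. Then
$\vartheta_n=(H_n(t_n)/M_n)^{1+1/(2s(t_n))}\to0$. A subsequence is thus a blow-up
sequence with $\vartheta=0$ and $|\Phi(0)|=1$. This contradicts Theorem~\ref{thm:blow}.
\end{proof}

\subsection{The local structure of minimizers}\label{sub:final}

\begin{thm}\label{thm:main}
Assume \textup{(H1)--(H3)}. Let minimizers $y_\eps$ of \eqref{eq:J} tend weakly$^*$ to
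$\bar y$ along a sequence $\eps\to0$, and let $\Omega$ be a mixing interval in case
\textup{(A)} or \textup{(B)}. For $t\in\Omega$ put $\theta(t)=(1+\bar y(t))/2$ and
\begin{equation}\label{eq:L}
L_\eps(t)=\left(\frac{\sigma\,\eps}{s(t)\,\kappa[\bar y](t)\,A(s(t),\theta(t))}
\right)^{1/(1+2s(t))}.
\end{equation}
Then the following hold for every compact interval $K\subset\Omega$.
\begin{itemize}
\item[(i)] For every $R>0$,
\[
\sup_{t\in K}\ \min_{x_0\in[0,1]}\int_{-R}^R
\bigl|y_\eps(t+L_\eps(t)x)-\Pi_{\theta(t)}(x-x_0)\bigr|\,dx\longrightarrow0 .
\]
\item[(ii)] For small $\eps$, all zeros of $y_\eps$ in $K$ are simple. If $t\in K$ is a
zero and $t^+$ is the next zero, then, uniformly in $t$,
\[
\frac{t^+-t}{L_\eps(t)}=o(1)+
\begin{cases}\theta(t)&\text{if }y_\eps'(t)>0,\\
1-\theta(t)&\text{if }y_\eps'(t)<0.\end{cases}
\]
\end{itemize}
\end{thm}

\begin{proof}
It suffices to verify the assertions along a subsequence of any given $\eps_n\to0$ and
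$t_n\to t_*\in K$. Take $r_n=\eps_n^{1/(1+2s(t_n))}$, so that $M_n=H_n(t_n)$ and
$\vartheta_n=1$. Since $H_n>0$, we have
$H_n(t_n+\rho)\le2M_n+\|H_n''\|_\infty\rho^2$. Theorem~\ref{thm:bound}, on a
neighbourhood of $K$, now gives \eqref{eq:growth}. By Theorems~\ref{thm:blow} and
\ref{thm:ground}, a subsequence of $Y_n$ tends in $L_{1,\mathrm{loc}}$ to a translate
$Y$ of $\Pi_{\theta(t_*)}(\cdot/L_*)$. As $L_{\eps_n}(t_n)/r_n\to L_*$ and
$\theta(t_n)\to\theta(t_*)$, this proves (i).

Let $\xi_n\to\xi$ be zeros of $Y_n$. By \eqref{eq:ELr}, a subsequence of
$Y_n(\xi_n+\delta_n\,\cdot)$ tends in $C^1_{\mathrm{loc}}$ to a solution of
$2v''=W'(v)$ with $v(0)=0$ and $\int(v'^2+W(v))\le\mathfrak e(\{\xi\})$. The function
$v'^2-W(v)$ is constant and integrable, hence zero. So $v'$ never vanishes, $v$ joins
the two wells, and its energy is $\sigma$. It follows that $\xi$ is a jump of $Y$ and
that $\xi_n$ is a simple zero for large $n$.

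If other zeros $\xi_n'\ne\xi_n$ also tended to $\xi$, then
$|\xi_n'-\xi_n|/\delta_n\to\infty$, because $v'\ne0$. This would give
$\mathfrak e(\{\xi\})\ge2\sigma$, contrary to Theorem~\ref{thm:blow}. On the other hand,
convergence in $L_{1,\mathrm{loc}}$ forces a change of sign near each jump. Thus each
jump of $Y$ attracts exactly one zero, crossed in the direction of the jump, and no
other zeros remain in bounded sets. Taking for $t_n$ zeros of $y_{\eps_n}$ proves (ii).
\end{proof}

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, if $K$ has positive length, then
$y_\eps$ has $(2+o(1))\int_Kdt/L_\eps(t)$ zeros in $K$. If $\ell_\eps(t)$ is the distance
between two consecutive zeros enclosing $t$, then
\[
\frac{\log\ell_\eps(t)}{\log\eps}\longrightarrow\frac1{1+2s(t)}
\quad\text{uniformly on }K .
\]
\end{cor}

\begin{proof}
By (i), for small $\eps$ there are zeros within $2L_\eps(t)$ on both sides of every
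$t\in K$. Since $s(\cdot)$ is Lipschitz, $L_\eps(t')/L_\eps(t)\to1$ uniformly for
$|t'-t|\le CL_\eps(t)$. Both assertions follow from (ii) on a slightly larger interval.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

Let $W(y)=(1-y^2)^2$, so that $\sigma=8/3$. Let $\beta(t,\tau)=\beta(t)$ satisfy (H1).
The boundary values are arbitrary.

\begin{ex}
For $-1<\xi<1$ consider
\[
\int_a^b\Bigl(\eps^2y'^2+(1-y^2)^2+\Bigl({}_aI_t^{\beta(\cdot)}y
-\frac{\xi(t-a)^{\beta(t)}}{\Gamma(\beta(t)+1)}\Bigr)^2\Bigr)dt\longrightarrow\min .
\]
The memory term, taken from the second example of \cite{OMT}, is $(I(y-\xi))^2$. The
relaxed minimum is zero, so $I(\bar y-\xi)=0$. For the Lipschitz function
$w(t)=\int_a^t(\bar y-\xi)$ this means
\[
w(t)(t-a)^{\beta(t)-1}
+(1-\beta(t))\int_a^t\frac{w(t)-w(\tau)}{(t-\tau)^{2-\beta(t)}}\,d\tau=0\qquad(a<t\le b).
\]
Hence $w$ has neither a positive maximum nor a negative minimum, and $\bar y\equiv\xi$.
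Theorem~\ref{thm:main} applies in case (B), to the whole family of minimizers, with
$\Omega=(a,b)$ and
\[
L_\eps(t)=\left(\frac{8\,\eps}{3\beta(t)A(\beta(t),\frac{1+\xi}2)}\right)^{1/(1+2\beta(t))}.
\]
Since $A(1,\frac12)=\frac1{48}$, the formal values $\beta\equiv1$, $\xi=0$ give the period
$(48\sigma\eps)^{1/3}$ of \cite{AM,Muller}.
\end{ex}

In the second example we also assume that $\max|\beta'|$ is small in terms of $\gamma$ and
$b-a$.

\begin{ex}
Consider
\[
\int_a^b\bigl(\eps^2y'^2+(1-y^2)^2+y\;{}_aI_t^{\beta(\cdot)}y\bigr)dt\longrightarrow\min .
\]
With $x=t-\tau$ we have $k_\tau=(1-\beta)k/x>0$ and
\[
\frac{xk_t}{k}=\beta-1+x\beta'\Bigl(\log x-\frac{\Gamma'(\beta)}{\Gamma(\beta)}\Bigr)<0,
\qquad
\frac{xk_{t\tau}}{k_\tau}=\frac{xk_t}{k}-1-\frac{x\beta'}{1-\beta}<0 .
\]
The identity
\[
k(t,\tau)=k(b,a)+\int_a^\tau k_\tau(b,p)\,dp-\int_t^bk_t(q,a)\,dq
-\int_t^b\!\!\int_a^\tau k_{t\tau}(q,p)\,dp\,dq
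\]
therefore writes $k(t,\tau)$ as the mass of $\{p\le\tau,\ q\ge t\}$ for a positive measure
$\mu$, which has positive density on $\{a<p<q<b\}$. By Fubini's theorem,
$\int y\,Iy=\frac12\int(\int_p^qy)^2d\mu>0$ for $y\ne0$. Hence $\bar y=0$, and
Theorem~\ref{thm:main} applies in case (A), with $\Omega=(a,b)$ and
\[
L_\eps(t)=\left(\frac{16\,\eps}{3\beta(t)\cos\frac{\pi\beta(t)}2\,
A\bigl(\frac{\beta(t)}2,\frac12\bigr)}\right)^{1/(1+\beta(t))}.
\]
For $w(t)=\int_a^ty$, the memory term is $w'$ times the Caputo derivative of $w$ of order
$1-\beta(\cdot)$. At $\beta\equiv1$ it reduces to the null Lagrangian $w'w$, and the cosine
vanishes. These oscillations thus have no counterpart in the problem of integer order.
\end{ex}

\end{document}
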